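\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{Adding noise works\\ {\small Equal allocation of noise variance in unmodified CART}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jittering categorical predictors has been proposed as a cure for the bias of impurity importance in mixed data. We prove that it succeeds for fully grown CART with a binary response and $d\geq3$ possibly dependent predictors: asymptotically, every predictor is credited with exactly $1/d$ of the noise variance. The tree is the usual greedy one, with no random cuts, balance constraint, or sample splitting.
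\end{abstract}

\maketitle

\section{Introduction}

Mean decrease impurity (MDI), called Gini importance in classification, is the variable importance score built into classification and regression trees \citep[CART;][]{cart}. A fully grown tree fits its training data perfectly, so its scores add up to the whole variance of the response, noise included \citep{scornet}. Whether the scores can be compared with one another therefore depends on how the noise is divided among the predictors. In mixed data the division is known to be unequal \citep{strobl}.

\citet{jan} proved that, in a model with one continuous predictor and one sufficiently strong binary predictor, the continuous one receives all of the noise. They proposed \emph{jittering}, which adds a small uniform perturbation to each categorical predictor, and their simulations suggest that the noise is then shared equally. Their theoretical support for the remedy is an identity for expected scores when the predictors are exchangeable and carry no signal. Symmetry gives nothing once there is signal or asymmetric dependence. The first splits then favor particular predictors, every later node is selected using the responses, and the initial asymmetry could persist down to the leaves.

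In this paper, we prove that it does not persist. For a binary response and $d\geq3$ continuous or jittered predictors,
\[
\text{MDI of predictor } j \;=\; \text{signal explained by splits on } j \;+\;\frac{\sigma^2}{d}\;+\;o_p(1),
\]
where $\sigma^2$ is the average conditional variance of the response. The predictors may be dependent and may interact. In additive models with independent predictors, it follows that jittered MDI ranks the predictors consistently, however weak their effects are.

The mechanism is a feature of CART that is usually seen as a defect: its tendency to cut near the edge of a node. We show that almost every observation eventually falls into a very thin slice of a node, and that inside such a slice the tree has forgotten which of the other predictors it used before.

\subsection*{Related work}
\citet{louppe} identify the limit of MDI for totally randomized trees. \citet{scornet} does so for CART of bounded depth in additive models. For fully grown trees he finds only the limit of the sum of the scores, and advises against using them. \citet{li} bound the importance of null predictors in terms of leaf size, and \citet{soonaye} study population trees, which fit no noise. \citet{agarwal} show that, for a tree held fixed, the bias of a score is proportional to the number of splits on that predictor. \citet{durst} prove that stumps with response-independent thresholds favor independent null predictors over correlated ones. None of these results determines the individual scores of a fully grown greedy tree with several continuous predictors.

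The preference for end cuts is discussed by \citet{cart}, \citet{ishwaran}, and \citet{cattaneo}. Our proofs borrow three further ideas: slow points of Brownian motion \citep{kahane,davis}, the switching method \citep{mckay}, and the expansion of a tree in orthonormal stumps \citep{klusowski,agarwal}.

\subsection*{Organization}
Section~\ref{sec:theory} states the results and outlines the argument. Section~\ref{sec:jitter} draws consequences for jittering, and Section~\ref{sec:disc} lists what remains open. All proofs are in the supplementary material.

\section{Theory}\label{sec:theory}

\subsection{Setup and notation}
We observe $n$ independent copies of $(X,Z,Y)$. Here $X\in[0,1]^p$ is continuous, $Z=(Z_1,\dots,Z_q)$ has $Z_j\in\{0,\dots,K_j-1\}$, and $Y\in\{0,1\}$. Either $p$ or $q$ may be zero. Throughout we assume:

\medskip
\noindent\textbf{Assumption A.} \emph{$d=p+q\geq3$, and $(X,Z,Y)$ has a density $f(x,z,y)$ that is positive and H\"older continuous in $x\in[0,1]^p$, with some exponent $\beta>0$, for every $(z,y)$.}
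\medskip

Jittering adds an independent $\operatorname{Unif}(-\delta,\delta)$ variable, $0<\delta<1/2$, to every categorical entry. CART uses only the ordering of each column. We may therefore replace the jittered $Z_j$ by $(Z_j+U_j)/K_j$ with $U_j\sim\operatorname{Unif}(0,1)$. Let $W=(W_1,\dots,W_d)\in[0,1]^d$ collect the continuous and jittered predictors. The density of $(W,Y)$ is bounded above and below. It is H\"older on each box of the grid whose \emph{breakpoints} are the multiples of $1/K_j$ in the jittered coordinates. Put
\[
\eta(W)=\EE(Y\mid W)=\EE(Y\mid X,Z),\qquad \sigma^2=\EE\Var(Y\mid X,Z).
\]

A node is a set $t\subseteq[n]$, with size $n_t$ and mean response $\bar y_t$. The candidate split $(j,\ell)$, $1\leq\ell<n_t$, sends the $\ell$ observations with the smallest values of $W_j$ to the left child $t_L$ and the rest to $t_R$. Its \emph{gain} is
\begin{equation}\label{eq:gain}
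\frac{\ell(n_t-\ell)}{n_t}\,(\bar y_{t_L}-\bar y_{t_R})^2 ,
\end{equation}
which is $n_t$ times the decrease in variance, or $n_t/2$ times the decrease in the Gini index. CART makes the split of largest gain $g_t$ and continues until all nodes are pure. Ties are resolved by a random ranking of the pairs $(j,\ell)$. The ranking is drawn independently for each subset of $[n]$, from any law that is invariant under permutations of $j$. The MDI of predictor $j$ is
\[
\Phi_n(j)=\frac1n\sum_t g_t\,\mathbf 1(t\text{ splits along }j).
\]
The \emph{signal importance} $\Psi_n(j)$ is the same sum, over the same splits, with each response in \eqref{eq:gain} replaced by its conditional mean $\eta$.

\subsection{The null model}
We begin with the case in which no predictor carries signal.

\begin{theorem}[Equal importance under the joint null]\label{thm:null}
If $Y$ is independent of $(X,Z)$, then for every $j\in[d]$,
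\[
\frac{\Phi_n(j)}{\sum_{j'=1}^d\Phi_n(j')}\pto\frac1d .
\]
\end{theorem}

The predictors need not be exchangeable, and the conclusion holds for a single tree rather than only in expectation. Neither the number of categories, nor their frequencies, nor the dependence among the predictors affects the limit.

\subsection{The general model}
Theorem~\ref{thm:null} is a special case of our main result.

\begin{theorem}[Equal allocation of the noise]\label{thm:main}
Under Assumption A, for every $j\in[d]$,
\[
\Phi_n(j)-\Psi_n(j)\pto\frac{\sigma^2}{d}.
\]
\end{theorem}

Overfitting thus shifts all scores by the same constant. With dependence or interactions, $\Psi_n(j)$ can depend on the order of the splits \citep{scornet}. In the following two cases it does not.

\begin{cor}[Limits of the scores]\label{cor:add}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $W_j$ is independent of the other predictors and $\eta$ does not depend on $W_j$, then $\Phi_n(j)\pto\sigma^2/d$.
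\item If the predictors are independent and $\eta(W)=\sum_j\eta_j(W_j)$, then for every $j$,
\[
\Phi_n(j)\pto\Var\bigl(\eta_j(W_j)\bigr)+\sigma^2/d.
\]
\end{enumerate}
\end{cor}

\subsection{Outline of the argument}
To compare predictors 1 and 2 we use splits along predictor 3. Knowing that a set of $m$ observations is a node gives about $\log m$ units of information on its orderings by $W_1$ and $W_2$. Observations with the same response are interchangeable, so a child containing a fraction $\rho$ of the node inherits only $O(\rho\log m)$ units. If $\rho\log m\to0$, the two predictors are symmetric in the child (Section~\ref{s:final}).

The difficulty is to show that almost every observation enters such a child. One such cut per halving of the node size would just fail to be enough. We first find many nodes whose best gain is small (Section~\ref{s:path}). At such a node, exchanging a few values of $W_3$ forces an additional cut, of almost any prescribed width and again of small gain, without disturbing the earlier splits. Iterating this shows that thin cuts are far more numerous than one per halving (Section~\ref{s:slabs}).

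\section{Consequences for jittering}\label{sec:jitter}

\subsection*{Ensembles}
The scores are bounded, so the limits in Theorem~\ref{thm:main} and Corollary~\ref{cor:add} also hold in $L^1$. They therefore hold for averages over any number of trees, each grown on the full sample or on a subsample of diverging size drawn without replacement. It makes no difference whether the jitter is drawn once or afresh for each tree, and $\delta\in(0,1/2)$ plays no role.

\subsection*{Removing the common shift}
Append an independent uniform predictor $W_0$, in the spirit of the pseudo-covariates of \citet{sandri}. In the setting of Corollary~\ref{cor:add}(b), $\Phi_n(j)-\Phi_n(0)\pto\Var(\eta_j(W_j))$. A single interpolating tree thus estimates every variance component consistently, without held-out data. The appended column counts towards $d$, so this also covers two original predictors.

\section{Discussion}\label{sec:disc}

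For binary classification, jittering removes the mixed data bias of fully grown CART in the limit. The proof has definite boundaries. It uses ties among the responses and a third predictor, so it does not cover continuous responses or $d=2$, and in particular not the Gaussian example simulated by \citet{jan}. It does not treat the bootstrap or feature subsampling. Its error terms decay only like iterated logarithms, so it says little about the sample size at which the limit becomes accurate.

\clearpage
\begin{center}\textsc{\large Supplementary material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Properties of the sample}

\subsection{Additional setup and notation}
Constants $c,C>0$ depend only on the law of $(W,Y)$ and may change from line to line. All statements are for large $n$. Set
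\[
L=\sqrt{\log n},\qquad \gamma=\log\log n,\qquad \lambda=\log\log\gamma .
\]
A quantity is \emph{negligible} if it is $O((\log n)^{-A})$ for every $A$. We often use that $e^{-c\gamma\lambda}$ is negligible, that $\exp(\lambda^C)=\gamma^{o(1)}$, and that $(\log\gamma)^Ce^{-c\lambda^2}\to0$. We call the responses \emph{labels}.

\emph{Partial sums.} Fix a direction $j$. Let $\ell_t(\xi)$ be the number of observations in $t$ whose $j$th coordinate is at most $\xi$, and let $S_t(\xi)$ be the sum of $y_i-\bar y_t$ over them. The corresponding split has gain $n_tS_t^2/\{\ell_t(n_t-\ell_t)\}$. Hence
\begin{equation}\label{eq:wall}
|S_t(\xi)|\leq H_t(\ell_t(\xi)),\qquad H_t(\ell)=\sqrt{g_t\,\ell(n_t-\ell)/n_t}.
\end{equation}

\emph{Cells.} The root has cell $(0,1)^d$. When $t$ is split along $j$, each child inherits the cell $C_t$, with its $j$th side shortened to end at the nearest value in the other child. Thus $t$ consists of the observations in the open rectangle $C_t$. The two new sides cover the old one. The child with the longer side is called \emph{heavy}. When a direction is understood, we write a rectangle as $R\times I$, with \emph{cross-section} $R$ and interval $I$, and we write $C_t=R_t\times I_t$. A \emph{strip of width $\theta$} is obtained by shortening one side of the cross-section by the factor $\theta$.

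\emph{Avoiding an interval.} For an interval $J$ in direction $j$, the \emph{$J$-avoiding tree} is grown by ignoring all candidates along $j$ that separate two observations with values in $J$. Its nodes and gains do not depend on where in $J$ those values lie. If $J\subset I_t$ for a node $t$ of the true tree, then the path to $t$ is also a path in the $J$-avoiding tree.

\emph{Counts.} For a rectangle $Q$ of volume $|Q|$, let $m(Q)=n|Q|$. Let $\dev(Q)$ be the supremum, over rectangles $Q'\subseteq Q$ and both labels, of the absolute difference between the number of observations in $Q'$ with that label and its expectation. Let $\PP^\circ$ be the law of a sample of Poisson($n$) size. An event determined by the observations in a set of probability at most $1/2$ satisfies $\PP\leq C\,\PP^\circ$, because the ratio of the binomial to the Poisson probabilities is bounded.

By \citet{kiefer}, the empirical distribution function of $N$ i.i.d.\ points in $\mathbb R^d$ has uniform error greater than $z/\sqrt N$ with probability at most $Ce^{-cz^2}$. Together with Bernstein's inequality this gives, under both $\PP$ and $\PP^\circ$,
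\begin{equation}\label{eq:dev}
\Pr\bigl(\dev(Q)>z\sqrt{m(Q)}\bigr)\leq Ce^{-cz^2},\qquad 0\leq z\leq\sqrt{m(Q)}.
\end{equation}

A \emph{window} of an interval is a union of two adjacent closed dyadic subintervals of equal length. A \emph{standard box} is a product of windows of $[0,1]$. Every rectangle lies in a standard box whose sides are at most four times as long, which we call \emph{its box}. It can be chosen inside any given standard box containing the rectangle. A point lies in $O(\log^dn)$ standard boxes of volume at least $1/n$. By \eqref{eq:dev} and a union bound, the event
\[
\Omega=\Bigl\{\dev(Q)\leq C\log n\,\sqrt{m(Q)+\log^2n}\ \text{ for all rectangles }Q\Bigr\}
\]
fails with probability $O(n^{-A})$ for every $A$. On $\Omega$, each rectangle with $m(Q)\geq e^{L/5}$ contains between $cm(Q)$ and $Cm(Q)$ observations of each label. We use this without comment.

\emph{Flat rectangles.} Call $R\times I$ \emph{flat} in the direction of $I$ if $I$ has no interior breakpoint and $|I|^\beta\sqrt{m(R\times I)}\leq1$. Subrectangles of flat rectangles are flat. The \emph{proportion} of $R\times I$ is $\pi=\PP(Y=1\mid W\in R\times I)$. If $R\times I$ is flat and $I'\subseteq I$, H\"older continuity gives
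\begin{equation}\label{eq:flat}
\Bigl|\EE\sum\nolimits_{R\times I'}(y_i-\pi)\Bigr|\leq C|I|^\beta m(R\times I')\leq C\sqrt{m(R\times I')},
\end{equation}
where the sum runs over the observations in $R\times I'$.

\subsection{Barriers and traps}
Fix $R\times I$ and $z\geq1$. A window $I'$ of $I$ is \emph{bad} if $m(R\times I')\geq z^4$ and $\dev(R\times I')>z\sqrt{m(R\times I')}$. A \emph{$z$-barrier} is a point of $I$ that lies in no bad window. The end of a cell can move across a barrier only by a split that explains little noise.

\begin{lemma}[Barriers]\label{l:barrier}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For fixed $\epsilon>0$, the $\PP^\circ$-probability that some subinterval of $I$ of length $\epsilon|I|$ contains no $z$-barrier is at most $C_\epsilon e^{-cz^2}$.
\item Let $m(R\times I)\geq z^4$. Let $R'\times I'\subseteq R\times I$ contain $\ell$ observations, where $|R'|\geq4^{-d}|R|$ and the closure of $I'$ contains a $z$-barrier. If $\pi$ is the proportion of a flat rectangle $R'\times I''\supseteq R'\times I'$, then $|\sum_{R'\times I'}(y_i-\pi)|\leq Cz^2\sqrt\ell$.
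\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat one dyadic subinterval $I_0$ of length comparable to $\epsilon|I|$. By \eqref{eq:dev} we may assume that no window of length at least $|I_0|$ is bad. Suppose that bad windows cover $I_0$, and take a minimal subcover, with $N$ windows. Among their halves in $I_0$, the maximal ones form a dyadic partition of $I_0$ into at most $2N$ pieces. Each window covers a point of $I_0$ that no other covers, so one of its halves is a piece. There are at most $4^{N'}$ dyadic partitions into $N'$ pieces, and a piece is a half of at most two windows. So there are at most $C^N$ possible subcovers.

By minimality, every second window of the subcover, taken from left to right, gives a disjoint family. These windows are bad independently. The probability is therefore at most $\sum_{N\geq1}C^N(Ce^{-cz^2})^{N/2}$, which gives the claim.

(b) Take a shortest window $I^*\supseteq I'$ with $m^*=m(R\times I^*)\geq z^4$. It is not bad. If $m^*\leq C_1z^4$, then $\ell\leq Cz^4$ and the sum is at most $\ell\leq Cz^2\sqrt\ell$. Otherwise $|I^*|\leq4|I'|$, so $\ell\geq cm^*-2z\sqrt{m^*}\geq cm^*/2$ when $C_1$ is large. By \eqref{eq:flat}, the sum is then at most $(2z+C)\sqrt{m^*}$.
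\end{proof}

Let $Q=R\times I$ be flat with $m=m(Q)\geq e^{L/4}$, and let $I_1,I_2,I_3$ be the thirds of $I$ from left to right. Given constants $z_0,z_1$, call $Q$ a \emph{trap} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item The middle third of $I_1$ contains a $z_0$-barrier of $R\times I_1$.
\item For every rectangle $R'\subseteq R$ with $|R'|\geq4^{-d}|R|$, with $\pi$ the proportion of $R'\times I$,
\[
\sum\nolimits_{R'\times I_2}(y_i-\pi)\geq z_1\sqrt m,\qquad \sum\nolimits_{R'\times I_3}(y_i-\pi)\leq-z_1\sqrt m .
\]
\end{enumerate}

\begin{lemma}[Traps]\label{l:trap}
There are constants $z_0,z_1,\epsilon>0$ such that $\PP^\circ(Q\text{ is a trap})\geq c$ and the following holds on $\Omega$. Let $Q$ be a trap, and let $t$ be a node with $R_t\subseteq R$, $|R_t|\geq4^{-d}|R|$ and $|I_t|\geq|I|$. If passing from $t$ to its right child moves the left end of $I_t$ across the barrier, then it moves it by at least $\epsilon|I|$.
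\end{lemma}

\begin{proof}
Choose $z_0$ so that (i) has probability at least $1/2$. Suppose the move is shorter than $\epsilon|I|$, with $\epsilon$ small. Then it lies in $I_1$, and the left child has at most $C\epsilon m\leq n_t/2$ observations. Take $R'=R_t$. Lemma~\ref{l:barrier}(b) gives
\[
\sqrt{g_t}\leq Cz_0^2+C|\pi-\bar y_t|\sqrt{\epsilon m}.
\]
On the other hand $I_2\cup I_3\subset I_t$. By (ii), the increment of $S_t$ over one of these two intervals has absolute value at least $z_1\sqrt m+c|\pi-\bar y_t|m$. So \eqref{eq:wall} gives $\sqrt{g_t}\geq c(z_1+|\pi-\bar y_t|\sqrt m)$. This is a contradiction for large $z_1$ and small $\epsilon$.

For the probability, the three thirds are independent. Fix $z$. With probability at least $c(z)$, the number of ones in $R\times I_2$ exceeds its mean by between $z\sqrt m$ and $2z\sqrt m$, and the number of zeros is at most its mean. Given these totals, Kiefer's inequality shows that with probability at least $1/2$ every subrectangle holds its expected share of both, up to $C\sqrt m$. By \eqref{eq:flat}, the first sum in (ii) is then at least $(cz-C)\sqrt m$. Take $z$ large, and treat $I_3$ in the same way.
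\end{proof}

\subsection{Regular observations}
Call a standard box \emph{rough} if, in some direction, some subinterval of relative length $(1-2^{-1/d})/8$ contains no $\lambda$-barrier. Put $h_1=\lceil\log^2\gamma\rceil$ and $h_2=\lceil\gamma^2\rceil$. Consider the following properties of a standard box $B=R\times I$, each required in every direction.
\begin{enumerate}[label=(R\arabic*)]
\item Every standard box $Q\subseteq B$ with $|Q|\geq|B|/\log^3n$ has $\dev(Q)\leq\gamma\sqrt{m(Q)}$.
\item For every $x\in I$ we have $\sum_{0\leq l\leq\gamma}\zeta_l^2\leq\gamma\lambda$. Here $B_l$ is the part of $B$ within distance $2^{-l}|I|$ of $x$ in the direction of $I$, and
\[
\zeta_l=\frac{\dev(B_l)+\gamma^{1/8}\sup\{\dev(Q):Q\text{ a strip of }B_l\text{ of width }\gamma^{-1/2}\}}{\sqrt{2^{-l}m(B)}} .
\]
\item For each shape of standard box $Q\subseteq B$ with $m(Q)\geq e^{L/4}$ and $|Q|\leq\gamma^{-3}|B|$, the rough boxes of that shape have total volume at most $Ce^{-c\lambda^2}|B|$.
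\item Let $h\in\{h_1,h_2\}$, and let $\nu\geq h$ satisfy $h^{-\nu}m(B)\geq e^{L/3}$. Cut $I$ into $h^\nu$ equal parts, which gives the \emph{slices of order $\nu$} of $B$. At most a fraction $Ce^{-ch}$ of them are flat and have no trap among their $h$ slices of order $\nu+1$. The same holds for mirror images of traps.
\end{enumerate}
An observation is \emph{regular} if every standard box $B$ containing it with $m(B)\geq e^{L/2}$ satisfies (R4), and also satisfies (R1)--(R3) when $m(B)\leq\sqrt n$.

\begin{lemma}\label{l:regular}
The expected fraction of irregular observations is negligible.
\end{lemma}

\begin{proof}
On $\Omega$ these boxes hold at most $Cm(B)$ observations each, and $\sum_Bm(B)=O(n\log^dn)$. So it suffices to show that each property fails with negligible probability for a given box. We may work under $\PP^\circ$. For (R4) and a large box, first divide the slices into a bounded number of groups of probability at most $1/2$.

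Property (R1) follows from \eqref{eq:dev}. For (R3) and (R4), note that among at most $M$ independent events of probability at most $\theta$, more than $2M\theta$ occur with probability at most $e^{-M\theta/3}$. The boxes of one shape form $2^d$ families with disjoint interiors. Lemmas~\ref{l:barrier} and~\ref{l:trap} allow $\theta=Ce^{-c\lambda^2}$ and $\theta=e^{-ch}$ respectively, and in both cases $M\theta\geq\gamma^2$. There are only $O(\log^dn)$ shapes and orders.

For (R2), after doubling the radii it suffices to consider $O(2^\gamma)$ points $x$. Define $\zeta_l'$ like $\zeta_l$, but from the two pieces of $B_l\setminus B_{l+1}$, and from all of $B_l$ for the last $l$. These variables are independent. Every strip lies in one of $O(\gamma^{1/2})$ fixed strips of twice the width, so \eqref{eq:dev} gives $\EE\exp\{c\min(\zeta'_l,\gamma)^2\}\leq C$. Since $\zeta_l\leq\sum_{l'\geq l}2^{(l-l')/2}\zeta'_{l'}$, we have $\sum\zeta_l^2\leq C\sum\zeta_l'^2$. The failure probability is thus at most $C^\gamma e^{-c\gamma\lambda}$.
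\end{proof}

\section{The path of a random observation}\label{s:path}

Tag a uniformly random observation and follow the path of nodes that contain it. The \emph{level} of a node is $u(t)=-\log_2|C_t|$. Interpolate between consecutive cells by sliding the end that moves. This gives nested rectangles $C(u)$ of volume $2^{-u}$. On $\Omega$ they are defined whenever $n2^{-u}\geq e^{L/4}$. Call a node \emph{calm} if $g_t\leq\lambda^5$.

\subsection{The path does not skip many levels}

\begin{lemma}\label{l:jump}
Let $h\in\{h_1,h_2\}$, and let $u_0\leq u$ be integers with $n2^{-u}\geq e^L$. Consider the event that a node $t$ of the path with $\lfloor u(t)\rfloor=u_0$ is split in a direction in which $C(u+1)$ is flat, and the next node has level at least $u+h^4$. Its probability is at most $Ce^{-ch}$ plus a negligible term.
\end{lemma}

\begin{proof}
We may assume $\Omega$ and that the tagged observation is regular. Fix the direction and, by symmetry, suppose that the path passes to the left child. Let $t^\circ$ be the first node of the path with level in $[u_0,u_0+1)$, and let $B=R\times I$ be its box. The possible nodes $t^\circ$ are disjoint. So it suffices to show that the event holds for at most $Ce^{-ch}m(B)$ observations of $t^\circ$.

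Let $\nu$ be the least integer with $h^{-\nu}\leq2^{u_0-u}h^{-h}$. If the event holds for some observation of $t^\circ$, then the slices of order $\nu$ are shorter and smaller than its flat rectangle $C(u+1)$. They are therefore flat, except for $O(1)$ slices that contain a breakpoint.

The nodes within $t^\circ$ of level less than $u_0+1$ each hold at least $cn_{t^\circ}$ observations, so they lie on $O(1)$ descending chains. Extend each chain by the right child of its last node. Along a chain, the left end sweeps out an interval in disjoint moves. On the event, the tagged value lies in a \emph{short} move, of length at most $2^{u_0+1-u-h^4}|I|$. This is less than the length of a slice of order $\nu+2h^3$.

Take a fully swept slice of order $\nu+2i$, $0\leq i<h^3$, that has a trap among its $h$ subslices. By Lemma~\ref{l:trap}, the move across the barrier covers one of its $h^2$ subslices of order $\nu+2i+2$. That subslice meets no short move. The short moves are therefore confined to three sets:
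\begin{itemize}
\item the $O(1)$ slices of order $\nu$ that are partly swept or are not flat;
\item the slices without a trap, of total relative volume at most $Ch^3e^{-ch}$ by (R4);
\item a union of slices of relative volume at most $(1-h^{-2})^{h^3}\leq e^{-h}$.
\end{itemize}
All slices involved have $m\geq e^{L/3}$, so their counts are comparable to their volumes.
\end{proof}

\subsection{Calm nodes are frequent}
Let $\Gamma=\lceil\gamma^9\rceil$. A \emph{block} is an interval of levels $[u,u+\Gamma]$, with $u$ an integer, on which $e^L\leq m(C(\cdot))\leq n^{1/3}$. It is \emph{steady} if, in every direction, either $C(u)$ is flat or the side shrinks by a factor less than $2^{1/d}$ over the block.

\begin{lemma}\label{l:block}
Uniformly over blocks, the probability that a block is steady and contains no calm node of the path tends to zero.
\end{lemma}

\begin{proof}
In a steady block, a split that spans more than one level of the block is in a flat direction. Apply Lemma~\ref{l:jump} with $h_2$ to the split that enters the block, summing over the $O(\log n)$ values of $u_0$. Apply it with $h_1$ to the splits that start in the first half of the block. Put $b=h_1^4$ and $u^*=u+\lceil\Gamma/4\rceil$. Outside an event of probability $o(1)$, every interval of length $b$ in $[u^*,u^*+b^3]$ then contains the level of a node of the path.

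Let $B$ be the box of the first node with level at least $u^*$. By (R3), the rough boxes in $B$ with relative volume between $2^{-2b^3}$ and $\gamma^{-3}$ have total volume at most $Cb^{3d}e^{-c\lambda^2}|B|=o(|B|)$. Given the tree and this node, the tagged observation is uniform in the node. So outside a further event of probability $o(1)$, every node of the path with level in $[u^*+2b,u^*+b^3]$ has a box that is not rough.

For $1\leq i\leq b$, let $t_i$ be the first node with level at least $u^*+3ib$. Given the tree and $t_i$, the path follows heavy children until the volume of $C_{t_i}$ is halved with probability at least $c$. So we may assume that this happens for some $i$. Some side then shrinks by a factor of at least $2^{1/d}$, and by steadiness its direction is flat. The box of $t_i$ is not rough, so one end of this side crosses a $\lambda$-barrier, say at the split of $t$.

Let $\ell$ be the size of the child of $t$ that is left behind. Apply Lemma~\ref{l:barrier}(b) to this child and to $t$ itself. This shows that the sum of $y_i-\bar y_t$ over the child is $O(\lambda^2\sqrt\ell)$. The heavy child has at least $cn_t$ observations, so $g_t\leq C\lambda^4\leq\lambda^5$.
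\end{proof}

\subsection{Every side shrinks}
A \emph{phase} in direction $j$ is the set of nodes of the path whose $j$th side has length in $[w,2w)$, for some power of two $w$.

\begin{lemma}\label{l:phase}
With probability tending to one, no phase contains $\lceil\gamma^2\rceil$ calm nodes with $m(C_t)\geq e^L$ whose levels differ pairwise by at least $\gamma$.
\end{lemma}

\begin{proof}
Suppose that $\Omega$ holds and that such nodes exist. The side of the last one contains a dyadic interval $J$ of length $w/4$, within distance $2w$ of the tagged value. Given the tagged observation, there are $O(\log n)$ choices of $(j,J)$. Fix one. Condition on everything except the positions within $J$ of the untagged values that fall in $J$. These positions are independent, and each lies in the left half of $J$ with probability in $[c,1-c]$.

The tagged path in the $J$-avoiding tree is now determined. Going down this path, select each node that has $J$-avoiding gain at most $\lambda^5$, has $n_t\geq e^{L/2}$, has at least $c_1n_t$ observations of each label in $J$, and is at most $c_1/2$ times as large as the previous selection. Here $c_1$ is a small constant. On our event at least $\lceil\gamma^2\rceil$ nodes are selected, and the first $\lceil\gamma^2\rceil-1$ of them are calm nodes of the true tree. By \eqref{eq:wall}, in each of these the sum of $y_i-\bar y_t$ over the left half of $J$ is at most $2\lambda^{5/2}\sqrt{n_t}$ in absolute value.

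Reveal the positions starting from the smallest of these nodes. Each new node adds independent bounded terms of total variance at least $cn_t$ to its sum. By the Berry--Esseen theorem, its bound fails with conditional probability at least $\exp(-C\lambda^5)=\gamma^{-o(1)}$. So all the bounds hold with probability at most $\exp(-\gamma^{2-o(1)})$, which is negligible.
\end{proof}

Call a node \emph{homogeneous} if $m(C_t)\leq e^{4L}$ and every side of $C_t$ has length at most $e^{-\gamma L}$ and contains no breakpoint. Its descendants are homogeneous too. On its cell, the density of each label is constant up to a factor $1+O(e^{-\beta\gamma L})$. So expected counts within the cell are proportional to volumes, up to an additive $o(1)$. From now on, cross-sections and intervals refer to direction 3.

\begin{prop}\label{p:path}
With probability tending to one, the path contains a homogeneous node $t_0$, and at least $L/\gamma^{12}$ phases in direction 3 contain a calm node $t$ with $m(C_t)\geq e^{2L}$ and $|R_t|\leq\gamma^{-10}|R_{t_0}|$.
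\end{prop}

\begin{proof}
We may assume that the tagged observation is at distance at least $1/\gamma$ from all breakpoints. The \emph{range $\Lambda$} is the set of levels with $\Lambda\leq\log m(C(u))\leq4\Lambda/3$. We use the ranges $\Lambda_d,\dots,\Lambda_1,3L,2L$, in this order, where $\Lambda_i=\gamma^{20i}L$. In each range, choose at least $c\Lambda/\Gamma$ blocks separated by gaps of length $\Gamma$. By Lemma~\ref{l:block} and Markov's inequality, we may assume that at most a quarter of them are steady without a calm node. Hence one of two things happens in each range.
\begin{enumerate}[label=(\roman*)]
\item A quarter of the blocks contain calm nodes. By Lemma~\ref{l:phase}, these nodes occupy at least $2\Lambda/\gamma^{12}$ phases in every direction. So every side shrinks by a factor $\exp(\Lambda/\gamma^{12})$ between the first and last of them.
\item Half of the blocks are not steady. Then, in some direction that is not flat at the start of the range, the side shrinks by that factor.
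\end{enumerate}
Call a side \emph{$\Lambda$-short} if its length is at most $e^{-\gamma\Lambda}$. If a side is $\Lambda$-short at the start of range $\Lambda$, its direction is flat there. In either case, then, the number of $\Lambda_{i-1}$-short sides after range $\Lambda_i$ equals $d$ or exceeds the number of $\Lambda_i$-short sides before it. After range $\Lambda_1$ all sides are $L$-short. All later blocks are therefore steady, and (i) holds in the last two ranges. Take $t_0$ to be the first calm node in range $3L$, and take the nodes $t$ in range $2L$.
\end{proof}

\section{Almost every observation falls in a slab}\label{s:slabs}

Consider left children $T$ of homogeneous nodes $t$ that are split along predictor 3, such that
\[
e^{L/2}\leq n_T\leq n_t/(\gamma L).
\]
Those that are maximal under inclusion are called \emph{slabs}. Slabs are disjoint. A node is \emph{free} if it is not contained in a slab. This section proves the following.

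\begin{prop}\label{p:slabs}
The slabs contain $n-o_p(n)$ observations.
\end{prop}

\subsection{Two nodes cannot press on opposite sides}
By \eqref{eq:wall}, the \emph{upper slack} $H_t(\ell_t(\xi))-S_t(\xi)$ and the \emph{lower slack} $H_t(\ell_t(\xi))+S_t(\xi)$ are nonnegative. They measure how far the partial sums can be raised or lowered before the split of $t$ changes.

\begin{lemma}\label{l:opp}
Assume $\Omega$. Let $a\supseteq b$ be homogeneous nodes with $|R_a|\leq2|R_b|$. Let $x\in I_b$ be at distance $\Delta$ from the nearer end of $I_b$, and let $\Delta'\leq\Delta/4$ satisfy $n|R_b|\Delta'\geq e^{L/4}$. Suppose that one of the nodes has upper slack at most $k$ somewhere in $[x-\Delta',x+\Delta']$, and that the other has lower slack at most $k$ somewhere in this interval. Then
\[
\sqrt{n|R_b|\Delta}\leq C(k+V+V'+\log^2n).
\]
Here $V=\dev(R_a\times[x-2\Delta',x+2\Delta'])$, and $V'$ is the sum of $\dev$ over a partition of $(R_a\setminus R_b)\times[x-\Delta/2,x+\Delta/2]$ into at most $2d$ rectangles.
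\end{lemma}

\begin{proof}
We first move both small slacks to $x$. On $[x-2\Delta',x+2\Delta']$, each of $S_a$ and $S_b$ is an affine function of the rank $\ell$, up to $O(V+1)$. Since $H$ is concave, each slack is within $O(V+1)$ of a nonnegative concave function of the rank on this range. At a point of $[x-\Delta',x+\Delta']$, such a function is at least $c$ times its maximum. So both slacks are $O(k+V+1)$ at $x$.

For either node, let $A_y$ and $B_y$ count the label $y$ in $(x-\Delta/2,x]$ and in $(x,x+\Delta/2]$. Subtract from $S(x)$ the linear interpolation, in rank, of the two values $S(x\pm\Delta/2)$. The result is
\begin{equation}\label{eq:bulge}
\kappa=\frac{A_1B_0-A_0B_1}{A_0+A_1+B_0+B_1}.
\end{equation}
Expand $\kappa$ around the homogeneous expected counts. On $\Omega$ it equals a linear form in the deviations of the four counts, plus $O(\log^2n)$. The form is the same for both nodes. Thus $|\kappa_a-\kappa_b|\leq C(V'+\log^2n)$.

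Suppose that $a$ has the small upper slack; the other case is symmetric. By \eqref{eq:wall} and concavity, $\kappa_a\geq-C(k+V+1)$. Put $M=n|R_b|\Delta$. Splitting off one observation shows that $g_b\geq c$. Hence, on the relevant ranks,
\[
-H_b''(\ell)=\frac{\sqrt{g_b}\,n_b^{3/2}}{4\{\ell(n_b-\ell)\}^{3/2}}\geq cM^{-3/2}.
\]
At $x$, the function $H_b$ therefore exceeds its chord by at least $c\sqrt M$. So $\kappa_b\leq C(k+V+1)-c\sqrt M$. Combining the three bounds proves the lemma.
\end{proof}

\subsection{Classes of nodes with small gain}
For $0\leq r\leq60$ put $\lambda_r=\lambda^{5\cdot4^r}$ and $\rho_r=L^{-r/120}$. Let $\mathcal C_r$ be the set of pairs $(t,w)$, with $w$ a power of two, that satisfy the following.
\begin{enumerate}[label=(C\arabic*)]
\item The node $t$ is free, $g_t\leq\lambda_r$, $|I_t|\geq w$, and $n|R_t|w\geq e^L$. It has a homogeneous ancestor $t_0$ with $|R_{t_0}|\geq2^{-r}\gamma^{10}|R_t|$.
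\item If $r=0$, then $|I_t|<2w$, and no proper ancestor of $t$ satisfies both this inequality and (C1).
\item If $r\geq1$, then $t$ is split along predictor 3, and its left child has an interval shorter than $w$. Passing to the right child moves the left end by at least $\rho_rw$.
\end{enumerate}
Give $(t,w)$ the \emph{weight} $|R_t|w$, and let $E_r$ be the expected total weight of $\mathcal C_r$. We will show that $E_r$ grows by a factor $\gamma^{1-o(1)}$ at each step, while $E_{60}$ cannot be large.

Fix $(t,w)\in\mathcal C_r$ and let $x$ be the left end of $I_t$. The pair is \emph{typical} if $\Omega$ holds and $R_t\times(x,x+w)$ contains a regular observation. For each $w$, (C2) and (C3) show that an observation lies in at most $1+1/\rho_r$ of these rectangles. By Lemma~\ref{l:regular}, the atypical pairs have negligible expected weight.

We consider the following \emph{widths} $s$, all powers of two, with parameters $\Theta$ and $K$:
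\[
\begin{array}{llll}
r<60: & \rho_{r+1}w\leq s\leq\gamma^{-40}\rho_rw, & \Theta=2, & K=\lambda_r^3s;\\[2pt]
r=60: & \gamma^{-40}w/(2L)<s\leq\gamma^{-40}w/L, & \Theta=\gamma^4, & K=\gamma^{30}s.
\end{array}
\]
For $r<60$ the number of widths is of order $\gamma$. Given $s$, let $J$ be the first dyadic interval of length $s$ in $[x+s,x+3s]$, and set
\[
N=n|R_t|s\geq e^{2L/3},\qquad k=\lceil\lambda_r\sqrt N\rceil,\qquad D=\gamma^{30}s.
\]
Interpolate the cross-sections on the path to $t$ by nested rectangles $R(v)$ of volume $v$. Let $\tau$ be the first node of this path whose left end exceeds $x-D$. A node $a$ of the path is
\begin{itemize}
\item \emph{exposed} if $|R_a|<\Theta|R_t|$;
\item \emph{remote} if it is exposed and its left end is at most $x-K$;
\item \emph{old} if it is exposed and $|R_a|\geq(1+\gamma^{-3})|R_\tau|$.
\end{itemize}
It \emph{touches} above, or below, if its upper, or lower, slack is at most $2k$ somewhere in $J$.

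For a typical pair, (R1) gives
\begin{equation}\label{eq:typ}
\dev(Q)\leq C\gamma\sqrt{m(Q)}
\end{equation}
for every $Q=R\times I\subseteq C_{t_0}$ with $R\supseteq R_t$, $x\in\bar I$ and $|I|\geq s$. It also gives \eqref{eq:typ} for every strip of width $\gamma^{-3}$ of such a rectangle.

For $r=60$ the width is always called \emph{good}. For $r<60$ it is good if the following hold, where $Q_\Delta=R(2|R_t|)\times([x-\Delta,x+\Delta]\cap[0,1])$.
\begin{enumerate}[label=(G\arabic*)]
\item $\dev(Q_\Delta)\leq\lambda\sqrt{n|R_t|\Delta}$ for $s\leq\Delta\leq K$.
\item For $s\leq\Delta\leq D$, every strip of $Q_\Delta$ of width $\gamma^{-1/2}$ has $\dev\leq\gamma^{-1/10}\sqrt{n|R_t|\Delta}$.
\item The exposed nodes with left end in $(x-D,x-s)$ have cross-sections whose volumes are within a factor $1+\gamma^{-1/2}/2$ of one another.
\end{enumerate}
For a typical pair, all but $o(\gamma)$ widths are good. Indeed, apply (R2) to the box of $Q_w$. It shows that (G1) fails for $O(\gamma\lambda^{-1}\log\lambda)$ widths and (G2) for $O(\gamma^{19/20}\lambda\log\gamma)$ widths. The exposed cross-sections vary by a factor of at most two, and each interval in (G3) meets only $O(\log\gamma)$ of the others. So (G3) fails for $O(\gamma^{1/2}\log\gamma)$ widths.

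\subsection{Two switchings}
In this subsection we condition on the labels, the tie-breaking rankings, all predictors but the third, and the unordered set of values of the third. A \emph{configuration} is an assignment of these values to the observations. Permuting at most $Ce^{4L}$ values within a homogeneous node changes the probability of a configuration by a factor $1+o(1)$.

A \emph{switching} relates each configuration in a set $\mathcal E$ to several such rearrangements, its \emph{images}. It has \emph{cost} at most $\Xi$ if, whenever $\omega'$ is an image of $\omega$, the number of preimages of $\omega'$ is at most $\Xi$ times the number of images of $\omega$. Double counting then gives
\begin{equation}\label{eq:switch}
\PP(\mathcal E)\leq2\,\Xi\,\PP(\text{the set of images}).
\end{equation}

We use one basic move. Take two disjoint intervals and two sets of the form $R(v)\setminus R(v')$ or $R(v)$, an \emph{inner} and an \emph{outer} one. Choose $k'$ observations of a given label from the inner set over one interval. Choose $k'$ observations of the same label from the outer set over the other interval. Match the two groups and exchange their values.

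A node that contains both members of a matched pair sees no change in its sequence of labels. A node that contains only the inner member sees one label move. Moving a one to the left, or a zero to the right, raises the partial sum at each rank by $0$ or $1$.

Suppose that the inner or outer set has $N_1$ observations of the label over the interval from which they are taken, and $N_2$ over the other. Its contribution to the cost is
\begin{equation}\label{eq:cost}
\binom{N_2+k'}{k'}\Big/\binom{N_1}{k'}\leq\Bigl(\frac{N_2+k'}{N_1-k'}\Bigr)^{k'}.
\end{equation}

A \emph{record} $\mathfrak p$ specifies $w$ and the nodes, cells and splits on the path to $t$, including the split of $t$. It determines whether $(t,w)\in\mathcal C_r$. We also write $\mathfrak p$ for the event that the record occurs. Fix a record in $\mathcal C_r$ and a width $s$.

\begin{lemma}[Old nodes rarely touch]\label{l:release}
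\[
\PP(\mathfrak p,\ (t,w)\text{ is typical, and some old node touches})\leq\gamma^{-1}\PP(\mathfrak p).
\]
\end{lemma}

\begin{proof}
Let $v_i=(1+\gamma^{-3})^i|R_\tau|$. Divide the old nodes into $O(\gamma^3\log\gamma)$ groups $\{a:v_i\leq|R_a|<v_{i+1}\}$, $i\geq1$. Fix $i$. Let $\mathcal E$ be the event that $\mathfrak p$ occurs, the pair is typical, and a node of group $i$ touches below.

Put $\Delta'=\gamma^{20}s$, $I_-=[x-\Delta',x-\Delta'/2]$ and $I_+=[x+\Delta'/2,x+\Delta']$. For $1\leq k'\leq\gamma^5k$, exchange $k'$ ones from $(R(v_i)\setminus R(v_{i-1}))\times I_+$ with $k'$ ones from $(R(v_{i+2})\setminus R(v_{i+1}))\times I_-$. In \eqref{eq:cost} we have $N_1\geq c\gamma^{17}N$ and $k'\leq\gamma^6\sqrt N$. Also $|N_1-N_2|\leq C\gamma\sqrt{N_1}$ by \eqref{eq:typ}. So the cost is $O(1)$.

\emph{The record is preserved.} Nodes with $|R_a|\leq v_{i-1}$ contain none of the exchanged observations. All other nodes are proper ancestors of $\tau$, so their intervals contain $(x-D,x+D)$. If one of them is split along predictor 3, the same is true of its child on the path. Thus the recorded splits keep their children, cells and gains. It remains to check that they still win.

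The sequence of labels changes only at nodes with $v_{i-1}<|R_a|<v_{i+2}$. There, the partial sums at ranks belonging to $[x-\Delta',x+\Delta']$ rise by between $0$ and $k'$. Suppose that such a node had upper slack at most $k'$ somewhere in this interval. Apply Lemma~\ref{l:opp} to it and to the node that touches below. We have $\Delta\geq D$, so $M=n|R_b|\Delta\geq\gamma^{30}N$. By \eqref{eq:typ}, $V\leq C\gamma^{-4}\sqrt M$ and $V'\leq C\gamma^{-1/2}\sqrt M$. This contradicts the lemma. Hence no candidate overtakes a recorded split, and $\mathfrak p$ occurs in every image.

\emph{An image arises from $O(k)$ values of $k'$.} Fix an image and take the least $k'$ for which it has a preimage in $\mathcal E$. In that preimage, some node $a$ of group $i$ has lower slack at most $2k$ at some $\xi\in J$. This node contains the inner observations and none of the outer ones. So increasing $k'$ by one lowers $\ell_a(\xi)$ in the preimage by one and lowers $S_a(\xi)$ by $1-\bar y_a\geq c$.

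Meanwhile $|H_a'(\ell)|\leq H_a(\ell)/\min(\ell,n_a-\ell)$. This is $o(1)$, because $H_a\leq|S_a|+2k$ at $\xi$, the node is homogeneous, and $\Omega$ holds. The slack in the preimage therefore falls at rate at least $c$ in $k'$. It cannot be negative, so only $O(k)$ values of $k'$ are possible.

Summing \eqref{eq:switch} over $k'$ gives $\gamma^5k\,\PP(\mathcal E)\leq Ck\,\PP(\mathfrak p)$. Touching above is handled by interchanging $I_-$ and $I_+$. Now sum over the groups.
\end{proof}

\begin{lemma}[Forcing a cut]\label{l:force}
Let $\mathcal E$ be the event that $\mathfrak p$ occurs, the pair is typical, $s$ is good, and no old node touches. There is a switching on $\mathcal E$ of cost $\gamma^{o(1)}$ that permutes only values in $J$ and has the following property.

In each image, the tree follows $\mathfrak p$ down to an exposed node $t'$ that is not remote, and splits $t'$ along predictor 3 between two values in $J$. If $r<60$, then $(t',w)\in\mathcal C_{r+1}$. If $r=60$, the left child of $t'$ is a slab with at least $cn|R_{t'}|s$ observations.
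\end{lemma}

\begin{proof}
\emph{Choosing a direction.} Suppose that two remote nodes $a\supseteq b$, possibly equal, touch on opposite sides. Neither is old. Apply Lemma~\ref{l:opp} with $\Delta'=3s$, and put $M=n|R_b|\Delta$. There are two cases.
\begin{itemize}
\item If $b$ is a proper ancestor of $\tau$, then $\Delta\geq D$ and $|R_a|\leq(1+\gamma^{-3})|R_b|$. By \eqref{eq:typ}, $k+V+V'=o(\sqrt M)$.
\item Otherwise $r<60$ and $K\leq\Delta<D$, so $M\geq\lambda_r^3N$. By (G3), $|R_a|\leq(1+\gamma^{-1/2})|R_b|$. So (G2) gives $V'=o(\sqrt M)$, and (G1) gives $k+V\leq C\lambda_r\sqrt N=o(\sqrt M)$.
\end{itemize}
Both cases contradict the lemma. So either no remote node touches above or none touches below. We treat the first case. The second is symmetric, and allowing both at most doubles the cost.

\emph{The switching.} Let $J_-$ and $J_+$ be the left and right halves of $J$, and let $O=R(\Theta|R_t|)\setminus R_t$. Exchange $k$ ones from $R_t\times J_+$ with $k$ ones from $O\times J_-$. Exchange $k$ zeros from $R_t\times J_-$ with $k$ zeros from $O\times J_+$.

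Let $A_y$ and $B_y$ count the label $y$ in $R_t\times J_-$ and $R_t\times J_+$. By \eqref{eq:wall}, $|S_t|\leq C\sqrt{\lambda_rN}<k/2$ on $J$. So \eqref{eq:bulge} gives $A_1B_0/(A_0B_1)=1+O(k/N)$. By \eqref{eq:cost}, the inner set contributes at most $\exp(Ck^2/N)$ to the cost.

The outer counts are of order $\Theta N$. They differ between the two halves by $O(\lambda\sqrt N)$ if $r<60$, by (G1). They differ by $O(\gamma\sqrt{\Theta N})$ if $r=60$, by \eqref{eq:typ}. In both cases the total cost is at most $\exp(C\lambda_r^2)=\gamma^{o(1)}$.

\emph{Its effect.} Nodes that are not exposed see the same sequence of labels. At exposed nodes, the partial sums rise by between $0$ and $2k$, and only at ranks that separate two values in $J$. So remote nodes keep their splits. At $t$, the partial sum at the midpoint of $J$ rises by $k$ while its rank is unchanged, and this candidate now has gain greater than $g_t$. Some split of the record, or its gain, must therefore change. Let $t'$ be the first node where this happens. It is exposed and not remote, and it is now split inside $J$. The path to $t'$ is unchanged, so $t'$ is free and homogeneous.

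Let $r<60$. Before the switching, (G1) bounds the deviations of the counts in $t'$ to the left of any $\xi\in J$ by $\lambda\sqrt{\lambda_r^3N}$. Centering at $\bar y_{t'}$ rather than at the proportion of $C_{t'}$ adds at most $C\lambda_r^3N\gamma/\sqrt{n_{t'}}=o(\sqrt N)$, by \eqref{eq:typ}. Both new children have at least $cN$ observations. So the new gain is at most
\[
C\bigl(\lambda\sqrt{\lambda_r^3N}+2k\bigr)^2/N\leq\lambda_{r+1}.
\]
The cut lies at a distance between $s\geq\rho_{r+1}w$ and $K+3s<w$ from the left end, and $|R_t|\leq|R_{t'}|<2|R_t|$. Hence $(t',w)\in\mathcal C_{r+1}$.

Let $r=60$. The left child has at least $cn|R_{t'}|s\geq e^{L/2}$ observations. It has at most $Cn_{t'}K/w\leq C\gamma^{-10}n_{t'}/L$ observations. So it is a slab.
\end{proof}

\subsection{Proof of Proposition~\ref{p:slabs}}

\begin{proof}
We multiply \eqref{eq:switch}, for the switching of Lemma~\ref{l:force}, by the weight $|R_t|w$, and sum over records and widths. We must bound the weight that can arrive at one pair $(t',w)$ in one image.

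Fix $s$ as well. Then $J$ is the dyadic interval of length $s$ that contains the cut of $t'$. Every contributing node $t$ belongs to the $J$-avoiding tree, which is the same in the image and in all its preimages. We claim that two contributing nodes $t_1\supsetneq t_2$ cannot exist. If they did, then in the preimage belonging to $t_2$ the node $t_1$ would be reached by its recorded path and split by its best $J$-avoiding candidate.
\begin{itemize}
\item If $r=0$, this candidate has gain at most $\lambda_0$. This contradicts (C2) for $t_2$.
\item If $r\geq1$, the recorded split of $t_1$ lies to the right of $J$, so it is this candidate. Its left child has an interval shorter than $w$, and the interval of its right child misses $J$. Neither child can contain $t_2$.
\end{itemize}
The contributing nodes are therefore disjoint subsets of $t'$. Counting their observations in $J$ shows that their weights add up to at most $C|R_{t'}|w$. For $r=0$, records that differ only in the split of $t$ use the same switching, and we treat their union as a single event. Finally, the cut lies at a distance between $s$ and $2K$ from the left end of $t'$. This leaves $O(\log\gamma)$ choices of $s$.

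Let $r<60$. A typical pair has at least $c\gamma$ good widths, and by Lemma~\ref{l:release} old nodes remove a total weight of only $O(E_r)$. We obtain
\[
\gamma E_r\leq\gamma^{o(1)}E_{r+1}+\text{negligible}.
\]

Let $r=60$. Now $s$ determines $w$, and $|R_{t'}|w\leq C\gamma^{40}L\,n_T/n$, where $T$ is the slab produced. Slabs are disjoint, so $E_{60}\leq\gamma^{41}L$. Combining the bounds gives $E_0\leq\gamma^{-18}L$.

Suppose that the tagged observation lies in no slab and that its path is as in Proposition~\ref{p:path}. Then the path carries at least $L/\gamma^{12}$ pairs of $\mathcal C_0$. On $\Omega$, a pair of $\mathcal C_0$ lies on the path with conditional probability $n_t/n\leq C|R_t|w$. By Markov's inequality, the tagged observation lies in no slab with probability at most $C\gamma^{12}E_0/L+o(1)=o(1)$.
\end{proof}

\section{Proofs of the main results}\label{s:final}

\subsection{Symmetry inside slabs}
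For a slab $T$, let $F(T)$ be the total gain of the splits along predictor 1 in the subtree rooted at $T$, minus the total gain along predictor 2. Then $|F(T)|\leq n_T$. Put $G=n^{-1}\sum_TF(T)$.

\begin{lemma}\label{l:sym}
$\EE G^2\to0$.
\end{lemma}

\begin{proof}
Fix $t\subseteq[n]$, and let $\mathcal E_t$ be the event that $t$ is the parent of a slab. Let $\mathcal G_t$ reveal everything except the two orderings of $t$ by $W_1$ and $W_2$, and the tie-breaking rankings of the proper subsets of $t$. In particular, $\mathcal G_t$ reveals the unordered sets of values of $W_1$ and $W_2$ on $t$.

If $t$ is a node, each proper ancestor of $t$ uses the best of its candidates that do not divide $t$. These candidates and their gains are $\mathcal G_t$-measurable. So $\mathcal G_t$ determines the only possible path to $t$, the cell $C_t$, and the best split of $t$ along predictor 3, with left child $T$. What remains of $\mathcal E_t$ is that no candidate along predictor 1 or 2 beats one of these splits.

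Given $\mathcal G_t$, the event $\mathcal E_t$ is thus a product $\mathcal A_1\times\mathcal A_2$ of two sets of orderings, possibly empty. Gains depend only on sequences of labels. So each $\mathcal A_j$ is invariant under the permutations of $t$ that preserve labels. Let $\theta_t$ be the uniform measure of $\mathcal A_1\times\mathcal A_2$.

On $\Omega$, the parent of a slab has $n_t\leq Ce^{4L}$ and has at least $cn_t$ observations of each label. These conditions are $\mathcal G_t$-measurable, and we restrict attention to sets $t$ that satisfy them. If $\theta_t>0$, homogeneity shows that the conditional law of the two orderings has density $1+o(1)$ with respect to the uniform law.

\emph{The measure $\theta_t$ is rarely small.} If $\theta_t>0$, then $t$ is the set of observations in a rectangle with $m\leq e^{4L}$. Each such rectangle lies in one of $O(n\log^dn)$ standard boxes with $m$ of order $e^{4L}$. On $\Omega$, each of these boxes gives at most $(Ce^{4L})^{2d}$ sets. Hence $\sum_t\PP(\theta_t>0)\leq ne^{CL}$. For a large constant $C_1$, the slabs whose parents have $\theta_t<e^{-C_1L}$ therefore contain $o(n)$ observations in expectation.

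\emph{Otherwise the slab is nearly uniform.} Let $\theta_t\geq e^{-C_1L}$. Generate a uniform ordering of $t$ from independent uniform variables, and condition on $\mathcal A_j$. The conditional law of these variables has relative entropy at most $C_1L$ with respect to the product law. The node contains at least $c\gamma L$ disjoint sets, one of them $T$, with the same label counts as $T$. By invariance, their marginals have equal relative entropies. Relative entropy with respect to a product law is superadditive, so each of them is $O(1/\gamma)$.

By Pinsker's inequality, given $\mathcal G_t$ and $\mathcal E_t$, the two orderings of $T$ are within total variation $o(1)$ of independent uniform orderings. For such orderings $F(T)$ has mean zero, by symmetry. So, uniformly in $t$,
\[
\bigl|\EE\{F(T)\mid\mathcal G_t,\mathcal E_t\}\bigr|=o(n_T).
\]

Let $G_t$ be the contribution to $G$ of the slabs outside $t$. On $\mathcal E_t$ it is determined by $\mathcal G_t$, and $|G-G_t|\leq n_t/n=o(1)$. Therefore
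\[
\EE G^2=\frac1n\sum_t\EE\bigl[\mathbf 1_{\mathcal E_t}F(T)\,G_t\bigr]+o(1)=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:null} and~\ref{thm:main}}

\begin{proof}
To each split attach a unit vector in $\mathbb R^n$ that is supported on the node, is constant on each child, and sums to zero. These vectors are orthonormal, and the gain of a split is the squared inner product of its vector with $y$. Let $P_j$ project onto the span of the vectors of the splits along $j$. Identify $\eta$ with its vector of sample values. Then $n\Phi_n(j)=\|P_jy\|^2$ and $n\Psi_n(j)=\|P_j\eta\|^2$.

Write $y=y'+y''$, where $y'$ equals $\bar y_T$ on each slab $T$ and equals $y$ elsewhere. Splits inside slabs see only $y''$, and all other splits see only $y'$. So $\|P_jy\|^2=\|P_jy'\|^2+\|P_jy''\|^2$.

Slabs are homogeneous and have at least $e^{L/2}$ observations. On $\Omega$, it follows that $y'-\eta=o(1)$ uniformly on the slabs. By Proposition~\ref{p:slabs}, $\|y'-\eta\|^2=o_p(n)$. Hence
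\[
\Phi_n(j)-\Psi_n(j)=n^{-1}\|P_jy''\|^2+o_p(1).
\]
The leaves are pure, so the sum of the right-hand side over $j$ is
\[
n^{-1}\|y''\|^2+o_p(1)=n^{-1}\|y-\eta\|^2+o_p(1)=\sigma^2+o_p(1).
\]
The difference between its values at $j=1$ and $j=2$ is $G+o_p(1)$, which is $o_p(1)$ by Lemma~\ref{l:sym}. The quantities $\Phi_n(j)-\Psi_n(j)$ do not refer to the slabs, and any three distinct predictors can play the roles of $1,2,3$. So all $d$ of these quantities agree up to $o_p(1)$. This proves Theorem~\ref{thm:main}.

Under the joint null, $\eta$ is constant, so $\Psi_n(j)=0$ and $\sigma^2=\Var(Y)>0$. This proves Theorem~\ref{thm:null}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:add}}

\begin{proof}
Let $W_j$ be independent of the other predictors. Let $\phi$ be a function of the other predictors that is H\"older on each box of the grid. We claim that $\|P_j\phi\|^2=o_p(n)$. There are four kinds of split along $j$.
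\begin{itemize}
\item Splits inside slabs contribute at most the sum of squares of $\phi$ about its slab means. This is $o(n)$.
\item Splits of nodes that meet no slab contribute at most $C$ times the number of observations outside slabs. This is $o_p(n)$.
\item A split with exactly one child that meets no slab contributes at most $C$ times the size of that child. These children are disjoint, so the total is again $o_p(n)$.
\item Fewer than $ne^{-L/2}$ splits have a slab within each child.
\end{itemize}
For the last kind, independence shows that $\phi$ has the same population mean on the cells of both children. The faces of a cell are determined by at most $2d$ observations. Condition on these, apply Hoeffding's inequality, and take a union bound. With probability tending to one, the sample mean of $\phi$ in every node $t$ is then within $\log n/\sqrt{n_t}$ of its population mean. So each of these splits contributes at most $2\log^2n$. This proves the claim.

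Part (a) follows from Theorem~\ref{thm:main} with $\phi=\eta$. For (b), the claim gives $\|P_j\eta_{j'}\|^2=o_p(n)$ whenever $j\neq j'$. Thus
\[
\|P_j\eta\|^2=\|P_j\eta_j\|^2+o_p(n)=\sum_{j'}\|P_{j'}\eta_j\|^2+o_p(n).
\]
The last sum is the sum of squares of $\eta_j$ about its sample mean, minus its sum of squares within leaves. The latter is $o_p(n)$, because all but $o_p(n)$ observations lie in slabs. So $\Psi_n(j)\pto\Var(\eta_j(W_j))$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
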